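# When Is the Likelihood of a General Pairwise Comparison Model Unimodal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood theory for large pairwise comparison networks rests on log-concavity, which excludes links with heavy tails. In this paper, we study the likelihood of the general model of Han, Xu and Chen without that assumption. For every smooth valid model with finitely many outcomes and positive Fisher information, we show that the unconstrained maximum likelihood estimator is unique and has entrywise error of order $\sqrt{\log n/(np_n)}$ once the average degree $np_n$ exceeds a multiple of $\log n$. For the Cauchy and all Student-$t$ links, the non-concave likelihood then has no other stationary point. Heavier tails produce a second threshold. For a binary link whose local tail index $\lambda(y)$ decreases regularly to zero, the likelihood becomes unimodal at average degree of exact order $\max\{\log n,1/\lambda(n)\}$. Between the two thresholds, the global maximizer remains accurate, yet every subject is ranked first by exponentially many local maximizers.

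## 1 Introduction

Pairwise comparisons are commonly summarized by assigning a score to each of $n$ subjects. In the framework of Han, Xu and Chen (2023), a comparison between $i$ and $j$ has outcome distribution $f(\cdot\,;u_i-u_j)$. The function $f$ is required to be *valid*, which means that it treats the two subjects symmetrically and that losing becomes less likely as the score difference grows. The Bradley–Terry (BT) and Thurstone–Mosteller models are the best-known instances.

The theorems in that framework need a further assumption, namely that $f(x;y)$ is strictly log-concave in $y$. This forces the probability of an upset to decay at least exponentially in the score difference. It therefore excludes the Cauchy link $\Phi(y)=1/2+\pi^{-1}\arctan y$ and the other Student-$t$ links, which are natural when a few surprising results should have limited influence.

The assumption cannot be removed for arbitrary data. Suppose that seven subjects each beat the next one around a cycle. Under the Cauchy link, equal scores have likelihood $2^{-7}<0.008$, whereas the scores $v_i=-i$ have likelihood $(3/4)^6\Phi(-6)>0.009$. A unique maximizer would be constant by rotational symmetry, so the maximum likelihood estimator (MLE) is not unique. This leads to our question: *on a large random network, which valid models have a unimodal likelihood, and how many comparisons does that take?*

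We first recall the closest results. In the BT model, uniform consistency was proved by Simons and Yao (1999) for complete graphs and by Han et al. (2020) for sparse random graphs. The rate $\sqrt{\log n/(np_n)}$ is due to Chen et al. (2019) for a regularized MLE and to Chen, Gao and Zhang (2022) for the MLE. General graphs are treated by Han, Luo and Xu (2026) and Yang and Ma (2026). For general strictly log-concave models, Han, Xu and Chen (2023) obtained the rate $\sqrt{(\log n)^3/(np_n)}$ in the setting considered here, and Han, Tang and Xu (2024) proved asymptotic normality. Shah et al. (2016) need log-concavity only on a bounded interval, but they constrain the scores accordingly. All of these works maximize a concave function; see Fang et al. (2026) for a survey.

Outside this literature, spurious roots of the Cauchy location likelihood are classical (Reeds, 1985). Mei, Bai and Montanari (2018) exclude spurious stationary points on bounded parameter sets by comparing empirical and population gradients. Ling, Xu and Bandeira (2019) exclude spurious local optima for phase synchronization on random graphs. In our problem the parameter space is unbounded, and the spurious maxima that determine the threshold lie at distance of order at least $n$ from the truth.

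We work with a bounded dynamic range and comparison rates of a common order. Our contributions are as follows.

- Log-concavity is unnecessary for estimation. For every valid and regular model with finitely many outcomes, the global MLE attains the rate known for the BT model, down to the order of the connectivity threshold (Theorem 1).
- For a class of models that includes all Student-$t$ links, the likelihood decreases strictly along every ray from the MLE under the same sparsity condition (Theorem 2).
- For binary links with heavier tails, we determine the threshold for unimodality up to constants (Theorem 3). It has the order of the connectivity threshold exactly when $\liminf_{y\to\infty}\lambda(y)\log y>0$.

Section 2 describes the model, Section 3 states the results, and Section 4 gives examples. Section 5 collects the graph properties that we use, and Section 6 discusses open questions. The main proofs are in the Appendices.

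### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $v_{ij}=v_i-v_j$. The Euclidean and operator norms are denoted by $\|\cdot\|$. A vector has *median zero* if at least $n/2$ of its entries are nonnegative and at least $n/2$ are nonpositive. The number of edges inside a vertex set $U$ is $e(U)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $f$ and on the constants $M,\kappa$ below. Throughout, $n$ is sufficiently large.

## 2 Problem setup

### 2.1 Pairwise comparisons

Let $A\subset\mathbb R$ be a finite symmetric set of outcomes, and let $f(\cdot\,;y)$ be a probability mass function on $A$ for each $y\in\mathbb R$.

**Definition 1.** The function $f$ is *valid* if $f(x;y)=f(-x;-y)$ and, for each $x<0$, $f(x;y)$ is nonincreasing in $y$ and tends to $0$ as $y\to\infty$. It is *regular* if each $f(x;\cdot)$ is positive and three times continuously differentiable, and
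$$I(y):=\sum_{x\in A}f(x;y)g(x;y)^2>0\quad\text{for all }y,\qquad\text{where } g(x;y):=\partial_y\log f(x;y).$$

Validity is the notion of Han, Xu and Chen (2023), specialized to finite $A$. We will use the identities
$$g(-x;-y)=-g(x;y),\qquad \sum_xf(x;y)g(x;y)=0,\qquad \sum_xf(x;y)\,\partial_yg(x;y)=-I(y).$$

A *binary* model has $A=\{-1,1\}$ and $f(1;y)=\Phi(y)$. Its *local tail index* is
$$\lambda(y):=\frac{y\,\Phi'(y)}{\Phi(-y)},\qquad y>0.$$
For example, $\lambda(y)=\nu$ wherever $\Phi(-y)$ is proportional to $y^{-\nu}$.

### 2.2 Comparison graphs

Fix $M\ge0$ and $\kappa\ge1$. The true score vector $u$ is deterministic, with $u_1=0$ and $\max_{i,j}|u_{ij}|\le M$. The comparison graph $([n],E)$ is $G(n,p_n,q_n)$ with $q_n\le\kappa p_n$. That is, each pair is an edge independently, with probability $p_{ij}\in[p_n,q_n]$. We abbreviate $p=p_n$ and $d=np_n$.

Each edge carries one independent outcome $X_{ij}=-X_{ji}$ with distribution $f(\cdot\,;u_{ij})$. The log-likelihood is
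$$l(v)=\sum_{\{i,j\}\in E}\log f(X_{ij};v_{ij}),\qquad v\in\mathbb R^n.$$
We identify vectors that differ by a constant, and we normalize $v_1=0$ when measuring errors. No other constraint is imposed. We call $l$ *unimodal* if it has exactly one stationary point and that point is its global maximizer.

## 3 Main results

### 3.1 Unique existence and uniform consistency

**Theorem 1 (uniform consistency).** *Let $f$ be valid and regular. There is a constant $C$ such that, if $np_n\ge C\log n$, then with probability at least $1-n^{-2}$ the function $l$ has exactly one global maximizer $\widehat u$, and*
$$\|\widehat u-u\|_\infty\le C\sqrt{\frac{\log n}{np_n}}.$$

*Proof.* See Appendix B. ∎

**Remark 1.** The proof uses the monotonicity and limit requirements of Definition 1 only through two consequences. The map $y\mapsto f(\cdot\,;y)$ is injective, and $f(x_0;y)\to0$ as $y\to\infty$ for some outcome $x_0$.

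### 3.2 Unimodality for a positive tail index

To exclude other stationary points, we use two conditions.

**Condition 1 (single crossing).** $t\sum_xf(x;y)g(x;y+t)<0$ for all $y$ and all $t\ne0$.

**Condition 2 (positive tail index).** $\limsup_{y\to\infty}y\,g(x;y)\le0$ for every $x\in A$, with strict inequality for at least one $x$.

For a binary model, Condition 2 says that $y\Phi'(y)\to0$ and $\liminf_{y\to\infty}\lambda(y)>0$. Condition 1 is automatic when there are no ties.

**Proposition 1.** *Let $f$ be valid and regular. Then $y\mapsto f(\cdot\,;y)$ is injective. If $0\notin A$, then Condition 1 holds.*

*Proof.* The function $\sum_x\operatorname{sign}(x)f(x;y)$ has derivative $\sum_{x\ne0}|\partial_yf(x;y)|$. This is positive because $I(y)>0$ and $\sum_x\partial_yf(x;y)=0$. Injectivity follows. Next,
$$t\sum_xf(x;y)g(x;y+t)=\sum_xt\,\{f(x;y)-f(x;y+t)\}\,g(x;y+t).$$
If $0\notin A$, every $f(x;\cdot)$ is monotone, so each term is nonpositive. A term with $g(x;y+t)\neq0$ is negative, and such a term exists because $I(y+t)>0$. ∎

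**Theorem 2 (unimodality).** *Let $f$ be valid and regular, and suppose that Conditions 1 and 2 hold. There is a constant $C$ such that, if $np_n\ge C\log n$, then with probability at least $1-n^{-2}$ the conclusion of Theorem 1 holds and*
$$\langle\nabla l(v),v-\widehat u\rangle<0\qquad\text{whenever }v-\widehat u\text{ is not constant}.$$
*In particular, $l$ is unimodal.*

*Proof.* See Appendix B. ∎

### 3.3 The threshold for a vanishing tail index

We now consider binary links whose tails are heavier than every power.

**Condition 3 (vanishing tail index).** The model is binary and $\lambda(y)\to0$ as $y\to\infty$. Moreover, there are $y_0\ge2$ and $c_0\in(0,1/2]$ such that, on $[y_0,\infty)$, $\lambda$ is nonincreasing and $\lambda(y^2)\ge c_0\lambda(y)$.

**Theorem 3 (threshold for unimodality).** *Let $f$ be valid and regular, and suppose that Condition 3 holds. There are constants $c,C$ such that the following statements hold with probability $1-o(1)$.*

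1. *If $np_n\ge C\max\{\log n,1/\lambda(n)\}$, then $l$ is unimodal.*
2. *If $C\log n\le np_n\le c/\lambda(n)$, then for every $i\in[n]$ there are at least $2^n$ local maximizers of $l$ that induce distinct rankings and rank $i$ first. Each of them satisfies $\|v-u\|_\infty\ge n/2$.*

*Proof.* See Appendix C. ∎

**Remark 2.** The quantity $np_n\lambda(n)$ has a simple interpretation. Arrange all subjects in a chain in which each has beaten the next, and space their scores at constant distance. Each gap is held open by one win, which contributes a constant to the derivative of $l$. A typical gap is also crossed by about $n^2p_n$ upsets, each contributing about $-\lambda(n)/n$. The chain can therefore persist when $np_n\lambda(n)$ is small. The first statement shows that no other configuration does better by more than a constant factor.

**Corollary 1.** *Consider a valid and regular binary model that satisfies Condition 2 or Condition 3. There is a constant $C$ for which $np_n\ge C\log n$ guarantees unimodality with probability $1-o(1)$ if and only if*
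$$\liminf_{y\to\infty}\lambda(y)\log y>0.$$

*Proof.* Under Condition 2, both assertions hold. Under Condition 3, a positive lower limit gives $1/\lambda(n)\le C\log n$, so the first part of Theorem 3 applies. Otherwise, monotonicity gives $\lambda(n)\log n\to0$ along a sequence of integers. Along that sequence, the second part applies when $np_n$ is any large fixed multiple of $\log n$. ∎

**Corollary 2.** *Under the hypotheses of Theorem 2, or of the first part of Theorem 3, with probability $1-o(1)$ the flow $\dot v=\nabla l(v)$ converges to $\widehat u$ from every initial point.*

*Proof.* Fix $x<0$. By (2) below, applied to the smaller side with the outcomes $x$ and $-x$, every partition into nonempty sets $V_1,V_2$ has $i\in V_1$ and $j\in V_2$ with $X_{ij}=x$. If $v$ has range $R$, its sorted entries have a gap of at least $R/n$. All terms of $l$ are nonpositive, so $l(v)\le\log f(x;R/n)$, which tends to $-\infty$ with $R$. The flow is therefore bounded. Its limit points are stationary, and $\widehat u$ is the only stationary point. ∎

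## 4 Examples

### 4.1 Binary outcomes

Let $\Phi$ be the Student-$t$ distribution function with $\nu>0$ degrees of freedom. Then $\log\Phi(-y)\sim-\nu\log y$, so the model is not log-concave. However, $y\Phi'(y)\to0$ and $\lambda(y)\to\nu$, so Theorem 2 applies.

**Corollary 3 (Student-$t$ links).** *For every $\nu>0$, including the Cauchy case $\nu=1$, if $np_n\ge C\log n$, then with probability at least $1-n^{-2}$ the likelihood is unimodal and $\|\widehat u-u\|_\infty\le C\sqrt{\log n/(np_n)}$.*

The table compares this with regular links that have heavier tails. The last two rows satisfy Condition 3.

| $\Phi(-y)$ for large $y$ | $\lambda(y)$ | Order of $np_n$ needed for unimodality |
|---|---|---|
| $y^{-\nu}$ | $\nu$ | $\log n$ |
| $(\log y)^{-\nu}$ | $\nu/\log y$ | $\log n$ |
| $1/\log\log y$ | $1/(\log y\,\log\log y)$ | $\log n\,\log\log n$ |

In the last row, take $np_n=\log n\sqrt{\log\log n}$. The MLE is then uniformly consistent, while the weakest subject is ranked first by at least $2^n$ local maximizers.

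### 4.2 Multiple outcomes

A cumulative link model records which of finitely many symmetrically placed intervals contains $u_{ij}+\varepsilon_{ij}$, where $\varepsilon_{ij}$ has a symmetric density. Suppose that there are at least two intervals and that the density is positive and twice continuously differentiable. The probability of the lowest outcome then has a negative derivative and tends to zero. Remark 1 gives the following result.

**Corollary 4 (cumulative link models).** *The conclusion of Theorem 1 holds for every such model, with no assumption on the shape or the tails of the noise density.*

## 5 Comparison graph structure

For $x\in A$, let $W^x_{ij}=\mathbf 1\{\{i,j\}\in E,\ X_{ij}=x\}$ and $Z^x=W^x-\mathbb EW^x$. The adjacency matrix is $W=\sum_xW^x$.

**Proposition 2.** *Suppose that $d\ge C\log n$. With probability at least $1-n^{-3}$, all degrees are at most $2\kappa d$, and the following statements hold for every $x\in A$.*

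*For every $U\subset[n]$,*
$$e(U)\le C|U|\big(p|U|+\sqrt d\big).\tag{1}$$

*For all disjoint $V_1,V_2\subset[n]$,*
$$\sum_{i\in V_1,\,j\in V_2}W^x_{ij}\ge cp|V_1||V_2|-C|V_1|\sqrt{d\log n}-C\sqrt{d\,|V_1|\,(n-|V_2|)}.\tag{2}$$

*For all $a,b,\alpha,\beta\in\mathbb R^n$,*
$$\Big|\sum_{i,j}Z^x_{ij}\alpha_i\beta_j\mathbf 1\{a_i>b_j\}\Big|\le Cd^{2/3}\|\alpha\|\|\beta\|.\tag{3}$$

*In addition, with probability at least $1-2/d$,*
$$e(U)\le|U|+\frac{6|U|\log d}{\log(n/|U|)}\le3|U|\qquad\text{whenever }1\le|U|\le n/d^4.\tag{4}$$

*Proof.* See Appendix A. ∎

The bound (3) holds for all orderings of the subjects at once. This is what allows us to treat unbounded score vectors. The bound (4) limits how many edges can support a widely spread configuration, and it enters both halves of Theorem 3.

## 6 Discussion

Log-concavity plays two roles in the existing theory: it yields accuracy of the MLE, and it excludes other stationary points. On random comparison graphs these roles separate. Accuracy follows from validity and regularity. For the binary links considered here, unimodality is decided by the tail index at distance $n$.

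Several questions remain. Our constants are not explicit in $M$ and $\kappa$, and it would be useful to know how fast the dynamic range may grow for a link with polynomial tails. Our proofs also use the randomness of the graph. We do not know whether the rapid expansion condition of Han, Xu and Chen (2023) is sufficient without log-concavity. Finally, we have not treated continuous outcomes, where a single extreme margin may create a local maximum of a different kind.

# Appendices

## A Proof of Proposition 2

Bernstein's inequality and a union bound give the degree bound and
$$\max_{i,x}\Big|\sum_jZ^x_{ij}\Big|\le C\sqrt{d\log n}.$$

We also use Theorem 5.2 of Lei and Rinaldo (2015). It states that if a graph on $N$ vertices has independent edges with probabilities at most $D/N$, where $D\ge\log N$, then its centered adjacency matrix has norm at most $C_r\sqrt D$ with probability at least $1-N^{-r}$. Apply this to the bipartite graph whose biadjacency matrix is the upper triangular part of $W^x$, and then to the lower triangular part. We obtain $\|Z^x\|\le C\sqrt d$. The constants can be chosen so that all these bounds hold with probability at least $1-n^{-3}$.

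Since $2e(U)=\mathbf 1_U^\top W\mathbf 1_U$, the bound (1) follows. For (2), write the left side as
$$\mathbf 1_{V_1}^\top(\mathbb EW^x)\mathbf 1_{V_2}+\mathbf 1_{V_1}^\top Z^x\mathbf 1-\mathbf 1_{V_1}^\top Z^x\mathbf 1_{[n]\setminus V_2},$$
and use $\min_{x,|y|\le M}f(x;y)>0$.

For (3), list the $n$ rows and $n$ columns together in increasing order of their labels $a_i$ and $b_j$, with rows first in case of ties. Then $a_i>b_j$ exactly when column $j$ precedes row $i$. Cut the list into $J=\lceil d^{1/3}\rceil$ consecutive blocks, each of size at most $3n/J$.

The rows of one block and the columns of all earlier blocks form a rectangle. By the Cauchy–Schwarz inequality, these rectangles contribute at most $\sqrt J\,\|Z^x\|\|\alpha\|\|\beta\|$ in total. For pairs within a block, use $|Z^x_{ij}|\le Z^x_{ij}+2\kappa p$. These pairs contribute at most $(\|Z^x\|+6\kappa d/J)\|\alpha\|\|\beta\|$ in total. This proves (3).

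Finally, let $k\le n/d^4$. The probability that some set of size $k$ contains at least $k+j$ edges is at most
$$\Big(\frac{en}k\Big)^k\Big(\frac{e\kappa dk}{2n}\Big)^{k+j}\le d^{2k}\Big(\frac kn\Big)^{j/2}.$$
For $j>6k\log d/\log(n/k)$, this is at most $d^{-k}$. Summing over $k$ proves (4). ∎

## B Proof of Theorems 1 and 2

We first construct one stationary point near $u$. We then compare it with every other point of $\mathbb R^n$. Write $\Delta=\sqrt{\log n/d}$.

### B.1 A stationary point near the truth

The next lemma adapts the leave-one-out method of Chen et al. (2019) and Chen, Gao and Zhang (2022). We apply it to a surrogate likelihood, a device also used by Han, Luo and Xu (2026). Here the individual terms of the surrogate need not be convex.

**Lemma 1.** *There is a constant $C$ such that, if $d\ge C\log n$, then with probability at least $1-2n^{-3}$ the function $l$ has a stationary point $w$ with $\max_{i,j}|w_{ij}-u_{ij}|\le C\Delta$.*

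*Proof.* Let $B$ bound $|g|$, $|\partial_yg|$ and $|\partial_y^2g|$ on $A\times[-M-1,M+1]$. Put $I_0=\min_{|y|\le M}I(y)$ and $\rho_0=\min\{1,I_0/(2B)\}$. For each edge, let
$$\psi_{ij}(t)=-\log f(X_{ij};u_{ij}+t),\qquad |t|\le\rho_0.$$
Extend $\psi_{ij}$ to a $C^2$ function on $\mathbb R$ with constant second derivative on each remaining half-line. Then $\psi_{ji}(t)=\psi_{ij}(-t)$ and, for all $t$,
$$|\psi_{ij}''(t)|\le B,\qquad\psi''_{ij}(t)\ge-\partial_yg(X_{ij};u_{ij})-I_0/2.$$
Define
$$\Psi(z)=\sum_{\{j,k\}\in E}\psi_{jk}(z_{jk}),\qquad \Psi^{(i)}(z)=\sum_{\{j,k\}\in E,\ j,k\ne i}\psi_{jk}(z_{jk})+\frac{pI_0}4\sum_jz_{ij}^2.$$

The Hessian of each of these $n+1$ functions is bounded below, at every $z$, by a Laplacian that does not depend on $z$. Its weights are independent and bounded, with means at least $pI_0/2$ and variances at most $Cp$. The weights may be negative. By the matrix Bernstein inequality (Tropp, 2012), each Laplacian is within $C\sqrt{d\log n}$ of its mean with probability at least $1-n^{-5}$. On these events, all $n+1$ functions are $(I_0d/4)$-strongly convex on $\mathbf 1^\perp$.

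Let $\delta$ and $\delta^{(i)}$ be their minimizers on $\mathbf 1^\perp$. If the Laplacian bound for $\Psi^{(i)}$ fails, set $\delta^{(i)}=0$. Thus $\delta^{(i)}$ is independent of the edges and outcomes at $i$. The full gradients vanish at the minimizers, by translation invariance. In particular, the $i$th equation for $\Psi^{(i)}$ gives $\delta_i^{(i)}=0$. Setting $\xi=\max_i\|\delta-\delta^{(i)}\|$, we obtain
$$\|\delta\|_\infty\le\xi,\qquad\|\delta^{(i)}\|_\infty\le2\xi.$$

By Bernstein's inequality, with probability at least $1-n^{-4}$, every $i$ satisfies
$$\Big|\sum_jW_{ij}\psi_{ij}'(0)\Big|\le Cd\Delta,\qquad \sum_jW_{ij}|\delta^{(i)}_j|\le2\kappa p\|\delta^{(i)}\|_1+C\|\delta^{(i)}\|_\infty\log n.$$
The second bound is obtained conditionally on $\delta^{(i)}$. The first gives $\|\nabla\Psi^{(i)}(0)\|\le C\sqrt n\,d\Delta$. Strong convexity then yields $\|\delta^{(i)}\|\le C\sqrt n\,\Delta$, and hence $p\|\delta^{(i)}\|_1\le Cd\Delta$.

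At $\delta^{(i)}$, the gradient of $\Psi$ equals that of $\Psi-\Psi^{(i)}$. Using the degree bound, we find
$$\begin{aligned}\|\nabla\Psi(\delta^{(i)})\|&\le\Big|\sum_jW_{ij}\psi'_{ij}(0)\Big|+B\sqrt{2\kappa d}+2B\sum_jW_{ij}|\delta_j^{(i)}|+Cp\|\delta^{(i)}\|\\&\le Cd\Delta+C\xi\log n.\end{aligned}$$
Strong convexity of $\Psi$ gives $\xi\le C\Delta+C\Delta^2\xi$. When $d/\log n$ is large enough, it follows that $\xi\le C\Delta$ and $2\|\delta\|_\infty<\rho_0$. Therefore $\Psi(z)=-l(u+z)$ near $\delta$, and $w=u+\delta$ is stationary. ∎

### B.2 A comparison inequality on the whole space

Call $T(x;y,t)$, defined for $x\in A$, $|y|\le M+1$ and $t\in\mathbb R$, a *test function* if:

- $T(x;y,t)=T(-x;-y,-t)$;
- $T$, $\partial_tT$ and $\partial_t^2T$ are continuous in $(y,t)$, and $\partial_tT=0$ outside a bounded set;
- $T(x;y,0)=0$ and $\partial_tT(x;y,0)=-g(x;y)$.

A bar denotes the mean, as in $\overline T(y,t)=\sum_xf(x;y)T(x;y,t)$. Let $\theta(a)=\max\{-1,\min\{a,1\}\}$, applied entrywise to vectors.

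**Lemma 2.** *Let $T$ be a test function with $\overline T(y,t)\ge\gamma\,\theta(t)^2$ for all $|y|\le M$ and $t\in\mathbb R$, where $\gamma>0$. There are $\rho\in(0,1)$ and $C$, depending also on $T$ and $\gamma$, with the following property. If $d\ge C\log n$, then with probability at least $1-2n^{-3}$,*
$$\sum_{\{i,j\}\in E}T(X_{ij};w_{ij},\eta_{ij})\ge\frac{\gamma d}8\|\theta(\eta)\|^2\tag{5}$$
*for every stationary point $w$ with $\max_{i,j}|w_{ij}-u_{ij}|\le\rho$ and every $\eta\in\mathbb R^n$ with median zero.*

*Proof.* **Decomposition.** Suppressing $(x;y)$, define
$$P(a)=\frac{T(a)+g\,\theta(a)}{\theta(a)^2},\qquad Q(a,b)=\frac{T(a-b)-T(a)-T(-b)}{\theta(a)\theta(b)}.$$
By Taylor's formula, $P$ extends to a continuous function of $(y,a)\in[-M-1,M+1]\times[-\infty,\infty]$.

Let $\Omega$ be the closure of $\{(a,b,a-b):a,b\in\mathbb R\}$ in $[-\infty,\infty]^3$. With primes denoting derivatives in $t$,
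$$Q(a,b)=\begin{cases}-\int_0^1\!\int_0^1T''(sa-s'b)\,ds\,ds',&|a|,|b|\le1,\\[2pt] \operatorname{sign}(b)\int_0^1\{T'(sa-b)-T'(sa)\}\,ds,&|a|\le1\le|b|,\\[2pt] -\operatorname{sign}(a)\int_0^1\{T'(a-sb)-T'(-sb)\}\,ds,&|b|\le1\le|a|,\\[2pt] \operatorname{sign}(ab)\{T(a-b)-T(a)-T(-b)\},&|a|,|b|\ge1.\end{cases}$$
These formulas show that $Q$ extends continuously to the compact set $[-M-1,M+1]\times\Omega$. For all real $a,b$,
$$T(a-b)+g\,\{\theta(a)-\theta(b)\}=\theta(a)^2P(a)+\theta(b)^2P(-b)+\theta(a)\theta(b)Q(a,b).\tag{6}$$
Moreover, $P(x;y,-b)=P(-x;-y,b)$ and $Q(x;y,a,b)=Q(-x;-y,b,a)$.

Write $\theta_i=\theta(\eta_i)$. Stationarity gives $\sum_{E}g(X_{ij};w_{ij})(\theta_i-\theta_j)=0$. By (6), the left side of (5) therefore equals
$$\sum_x\sum_{i,j}W^x_{ij}\Big\{\theta_i^2P(x;w_{ij},\eta_i)+\tfrac12\theta_i\theta_jQ(x;w_{ij},\eta_i,\eta_j)\Big\}.\tag{7}$$

Fix $\epsilon>0$, and work on the first event of Proposition 2. By uniform continuity and the degree bound, if $\rho$ is small enough, replacing $w_{ij}$ by $u_{ij}$ changes (7) by at most $\epsilon d\|\theta(\eta)\|^2$. We make this replacement and split $W^x=\mathbb EW^x+Z^x$.

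**The mean.** By (6) and $\sum_xfg=0$, the contribution of $\mathbb EW^x$ is
$$\sum_{i<j}p_{ij}\overline T(u_{ij},\eta_{ij})\ge\frac{\gamma p}2\sum_{i,j}\theta(\eta_{ij})^2\ge\frac{\gamma d}4\|\theta(\eta)\|^2.$$
The last step holds because, for each $i$, at least $n/2$ indices $j$ satisfy $|\eta_{ij}|\ge|\eta_i|$.

**The fluctuation involving $P$.** The matrix with entries $\sum_x|Z^x_{ij}|$ has row and column sums at most $3\kappa d$. For fixed $i$ and $a$, the variables $\sum_xZ^x_{ij}P(x;u_{ij},a)$ are independent over $j$, centered and bounded, with total variance $O(d)$. Apply Bernstein's inequality for all $i$ and for $a$ in a finite net of $[-\infty,\infty]$ that depends only on $\epsilon$, $\kappa$ and $T$. By uniform continuity, if $d/\log n$ is large enough, then with probability at least $1-n^{-3}$,
$$\max_i\sup_a\Big|\sum_{j,x}Z^x_{ij}P(x;u_{ij},a)\Big|\le\epsilon d.$$
This fluctuation is thus at most $\epsilon d\|\theta(\eta)\|^2$ in absolute value.

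**The fluctuation involving $Q$.** Consider $Q(x;s-s',a,b)$ for $|s|,|s'|,|s-s'|\le M$ and $(a,b,a-b)\in\Omega$. By the Stone–Weierstrass theorem, it is a uniform limit of finite sums of products $\alpha(s,a)\beta(s',b)h(a-b)$, with each factor continuous on its compact domain. Each $h$ is a uniform limit of step functions. Hence $Q$ is within $\epsilon/(3\kappa)$ of a fixed finite sum of terms
$$\alpha(s,a)\,\beta(s',b)\,\mathbf 1\{a>b+\tau\},\qquad \tau\in[-\infty,\infty),$$
with bounded $\alpha$ and $\beta$. The approximation error contributes at most $\epsilon d\|\theta(\eta)\|^2$. By (3), the finite sum contributes at most $C(T,\epsilon)d^{2/3}\|\theta(\eta)\|^2$, which is at most $\epsilon d\|\theta(\eta)\|^2$ for large $n$.

Taking $\epsilon=\gamma/32$ proves (5). ∎

### B.3 Completion of the proofs

Define
$$S_0(x;y,t)=\log\frac{f(x;y)}{f(x;y+t)},\qquad S_1(x;y,t)=-t\,g(x;y+t).$$
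Let $w$ be the point from Lemma 1. Up to a constant, any $v$ can be written as $w+\eta$ with $\eta$ of median zero. Then
$$l(w)-l(v)=\sum_ES_0(X_{ij};w_{ij},\eta_{ij}),\qquad-\langle\nabla l(v),\eta\rangle=\sum_ES_1(X_{ij};w_{ij},\eta_{ij}).\tag{8}$$

Both $S_0$ and $S_1$ have all the properties of a test function except constancy for large $|t|$. The ratios $\overline S_0/t^2$ and $\overline S_1/t^2$ extend continuously to $t=0$, with values $I(y)/2$ and $I(y)$. For $t\neq0$, $\overline S_0$ is a Kullback–Leibler divergence, which is positive by Proposition 1. Under Condition 1, $\overline S_1$ is also positive for $t\ne0$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Given $S\in\{S_0,S_1\}$, $R>0$ and a continuous function $L(x;y)$, set
$$T(x;y,t)=\chi(t/R)\,S(x;y,t)+\{1-\chi(t/R)\}\,L(x;y),\qquad t\ge0,\tag{9}$$
and extend to $t<0$ by symmetry. This is a test function. If $\sum_xf(x;y)L(x;y)>0$ for $|y|\le M$, compactness gives $\overline T\ge\gamma\theta(t)^2$ for some $\gamma>0$. If also $S\ge L$ for $t\ge R$ and $|y|\le M+1$, then $T\le S$.

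*Proof of Theorem 1.* Choose $x_0$ with $f(x_0;y)\to0$ as $y\to\infty$. Take
$$L(x;y)=\log f(x;y)+\Lambda\,\mathbf 1\{x=x_0\},$$
with $\Lambda$ large enough that the mean of $L$ is positive for $|y|\le M$. Since $f\le1$, we have $S_0\ge L$ for $t\ge R$ when $R$ is large. For large $d/\log n$, the point $w$ meets the requirement of Lemma 2. By (5) and (8), $l(w)>l(v)$ whenever $\eta\ne0$. Hence $w$ is the unique global maximizer, and Lemma 1 gives the error bound. ∎

*Proof of Theorem 2.* By Condition 2, there are $x_0$ and $b>0$ with $\limsup_{y\to\infty}yg(x_0;y)<-b$. Take $L(x;y)=b\,\mathbf 1\{x=x_0\}-\epsilon$, where $0<\epsilon<b\min_{|y|\le M}f(x_0;y)$. The mean of $L$ is positive, and Condition 2 gives $S_1\ge L$ for $t\ge R$ when $R$ is large. By (5) and (8), $\langle\nabla l(v),\eta\rangle<0$ whenever $\eta\ne0$. The total failure probability, including that in Theorem 1, is at most $6n^{-3}\le n^{-2}$. ∎

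## C Proof of Theorem 3

Write $i\to j$ if $i$ beats $j$, and call this an *arc*. Then $l(v)=\sum_{i\to j}\log\Phi(v_{ij})$. Let $\varphi=\Phi'/\Phi$, which is positive. For $y>0$,
$$\varphi(-y)=\frac{\lambda(y)}y,\qquad y\,\varphi(y)\le2\Phi(-y)\lambda(y).\tag{10}$$
Put $K=\log_2(1/c_0)\ge1$. Iterating Condition 3 gives
$$\lambda(y')\ge c_0\Big(\frac{\log y}{\log y'}\Big)^K\lambda(y),\qquad y_0\le y\le y'.\tag{11}$$
In particular, $\lambda(y)\ge c(\log y)^{-K}$ for $y\ge y_0$. We work on the events of Proposition 2.

### C.1 Above the threshold

Let $w$ be the point from Lemma 1. By Theorem 1 it is the global maximizer, and we may assume $|w_{ij}|\le M+1$. Let $v=w+\eta$ be any stationary point, with $\eta$ of median zero, and put
$$N(s)=|\{i:|\eta_i|\ge s\}|.$$

**Claim 1.** *There is a constant $t_0$, depending only on $\Phi$, $M$ and $\kappa$, such that $N(s)\le t_0N(1)/s$ for all $s\ge1$, provided that the constant $C$ in the theorem is large enough.*

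We first deduce the first statement of the theorem from the claim. By (10) and (11), for large $t$ and $|y|\le M$,
$$\overline S_1(y,t)=t\,\{\Phi(-y)\varphi(-y-t)-\Phi(y)\varphi(y+t)\}\ge c\lambda(t).$$
Define $T$ by (9) with $S=S_1$ and $L=1$. Proposition 1, compactness and symmetry show that, for all large $R$,
$$\overline T(y,t)\ge c\lambda(R)\,\theta(t)^2,$$
with $c$ independent of $R$. By (10), $S_1$ is bounded below. Hence $S_1\ge T-C\,\mathbf 1\{|t|>R\}$, with $C$ independent of $R$.

At most $2\kappa dN(R/2)$ edges have $|\eta_{ij}|>R$, and $N(1)\le\|\theta(\eta)\|^2$. Stationarity of $v$, together with (8), Lemma 2 and Claim 1, therefore gives
$$0\ge d\,\|\theta(\eta)\|^2\Big\{c\lambda(R)-\frac{Ct_0}R\Big\}.$$
Since $R\lambda(R)\to\infty$, we can fix $R$ so that the expression in braces is positive. We then take the constant in the theorem large enough for Lemma 2 to apply to this $T$. It follows that $\eta=0$, so $l$ is unimodal.

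*Proof of Claim 1.* Assume $N(1)>0$, since otherwise there is nothing to prove. Let $t$ maximize $sN(s)$ over $s\ge1$, and put $m=N(t)$. It suffices to show that $t\le t_0$. Suppose that $t>t_0$, where $t_0$ will be chosen large. By maximality,
$$N(t/4)\le4m,\qquad N(8t)\le m/8.$$

After reversing all signs and arcs if necessary, the set $V_1=\{i:t\le\eta_i<8t\}$ has at least $m/4$ elements. Let $V_2=\{j:-8t<\eta_j<t/4\}$. Since $\eta$ has median zero, $|V_2|\ge3n/8$. Also $n-|V_2|\le4m\le16|V_1|$. By (2), there are at least $cdm$ arcs from $V_2$ to $V_1$.

**Choice of a direction.** For $s\in[t/2,t]$, let $U_s=\{i:|\eta_i-s|\le2\sqrt t\}$. Every member of $U_s$ has $\eta_i\ge t/4$, so $\int_{t/2}^t|U_s|\,ds\le16m\sqrt t$. By Markov's inequality, the set
$$F=\{s\in[t/2,t]:|U_s|\le64m/\sqrt t\}$$
has Lebesgue measure at least $t/4$. Let $h_i$ be the measure of $F\cap(-\infty,\eta_i]$. Stationarity of $v$ in the direction $h$ reads
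$$\sum_{i\to j}\varphi(v_{ij})(h_i-h_j)=0.$$

An arc $i\to j$ from $V_2$ to $V_1$ has $h_i-h_j\le-t/4$ and $y_0\le-v_{ij}\le17t$. By (10) and (11), it contributes at most $-c\lambda(t)$. Hence, for a constant $c_1$ independent of $t_0$,
$$\sum_{i\to j:\ h_i>h_j}\varphi(v_{ij})(h_i-h_j)\ge c_1dm\lambda(t).\tag{12}$$

Every arc in this sum has $\eta_i>t/2$, so there are at most $8\kappa dm$ of them. Each satisfies $0<h_i-h_j\le\eta_{ij}$ and $|v_{ij}-\eta_{ij}|\le M+1$. By (10), each contributes at most a constant. Call such an arc *long* if $\eta_{ij}\ge\sqrt t$, and *short* otherwise.

**Long arcs.** A long arc has $v_{ij}\ge\eta_{ij}/2\ge\sqrt t/2$. By (10) and (11), its contribution is at most
$$4\Phi(-\sqrt t/2)\,\lambda(\sqrt t/2)\le C\,\Phi(-\sqrt t/2)\,\lambda(t).$$
Validity gives $\Phi(-y)\to0$. For large $t_0$, the long arcs therefore contribute at most $c_1dm\lambda(t)/2$ in total.

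**Short arcs.** Choose a maximal $\sqrt t$-separated subset of $F$. It has at most $\sqrt t$ points. For a short arc, the interval $(\eta_j,\eta_i]$ meets $F$, so both endpoints lie in $U_s$ for one of the chosen points $s$. These sets have total size at most $64m$, and each has size at most $64n/\sqrt t$. By (12), the number of short arcs is at least $cdm\lambda(t)$. Thus some set $U$ satisfies
$$1\le|U|\le\frac{64n}{\sqrt t},\qquad \frac{e(U)}{|U|}\ge c_2\,d\lambda(t),\tag{13}$$
with $c_2$ independent of $t_0$.

Suppose first that $\lambda(t)\ge d^{-1/4}$. By (1),
$$\frac{e(U)}{|U|}\le Cd\lambda(t)\Big\{\frac1{\sqrt t\,\lambda(t)}+d^{-1/4}\Big\}.$$
In view of (11), this contradicts (13) when $t_0$ and $n$ are large.

Suppose instead that $\lambda(t)<d^{-1/4}$. Then (11) gives $\sqrt t\ge64d^4$ for large $n$, so (4) yields $e(U)\le3|U|$. On the other hand, $|U|\ge1$ forces $t\le(64n)^2\le n^4$, and hence $\lambda(t)\ge c_0^2\lambda(n)$. Now (13) implies $d\lambda(n)\le3/(c_2c_0^2)$. This is false when the constant in the theorem is large, which proves the claim. ∎

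### C.2 Below the threshold

We may take $c\le1\le C$ in the theorem. Together with (11), the hypothesis then gives
$$\lambda(n)\le1/\log n,\qquad \log d\le C\log\log n.\tag{14}$$

Let $s_0\ge y_0$ be a large fixed power of $2$. Let $E_0$ be the set of edges that lie on an undirected cycle of length at most $s_0+1$. Call a directed Hamilton cycle of arcs *good* if it avoids $E_0$.

**Claim 2.** *If $s_0$ is large enough and the constant $c$ in the theorem is small enough, then for every good cycle $i_1\to\dots\to i_n\to i_1$ there is a local maximizer of $l$ with $v_{i_k}-v_{i_{k+1}}>y_0$ for all $k<n$.*

*Proof.* Relabel so that $i_k=k$, and use the coordinates $z_k=v_k-v_{k+1}$. Consider the closed region where $z_k\ge y_0$ for all $k$. The arc $n\to1$ gives $l(v)\le\log\Phi(-\sum_kz_k)$, so $l$ attains its maximum over this region. It suffices to show that $\partial l/\partial z_k>0$ at every point of the region with $z_k=y_0$, because the maximum is then interior.

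Call an edge $\{a,b\}$ with $b-a\ge2$ a *chord*, and call $b-a$ its *span*. Since the cycle is good, every chord has span greater than $s_0$. When $z_k=y_0$, the arc $k\to k+1$ and (10) give
$$\frac{\partial l}{\partial z_k}\ge\varphi(y_0)-\sum_{a\le k<b:\ b\to a}\frac{\lambda(v_{ab})}{v_{ab}}\ge\varphi(y_0)-\sum_s\frac{\lambda(s)}s\,m_s.\tag{15}$$
Here $s$ runs over the powers of $2$ in $[s_0,n)$, and $m_s$ counts the chords with $a\le k<b$ and span in $(s,2s]$.

These chords lie in a set $U$ of $\min\{4s,n\}$ consecutive vertices. That set also contains $|U|-1$ edges of the path, so $m_s\le e(U)-|U|+1$. By (4) and (1),
$$m_s\le\begin{cases}1+\dfrac{24s\log d}{\log(n/(4s))},&4s\le n/d^4,\\[6pt] Cs\,(ps+\sqrt d),&4s>n/d^4.\end{cases}$$
The summands equal to $1$ contribute at most $2\lambda(y_0)/s_0$ to the last sum in (15). We divide the rest into two ranges.

For $s\ge\sqrt n$, we have $\lambda(s)\le\lambda(n)/c_0$. There are $O(\log n)$ values of $s$ in the first case and $O(\log d)$ in the second. This range contributes at most
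$$C\lambda(n)\big(\log n+d+\sqrt d\log d\big)\le Cd\lambda(n).$$

For $s<\sqrt n$, the first case applies by (14), and the contribution is at most
$$C\,\frac{\log d}{\log n}\sum_s\lambda(s).$$
There are $O((\log n)^{1-1/(2K)})$ values of $s$ with $\log s\le(\log n)^{1-1/(2K)}$, and each has $\lambda(s)\le\lambda(y_0)$. For the remaining values, (11) and (14) give $\lambda(s)\le C(\log n)^{-1/2}$. Hence $\sum_s\lambda(s)\le C(\log n)^{1-1/(2K)}$, and this range contributes $o(1)$ by (14).

Altogether,
$$\frac{\partial l}{\partial z_k}\ge\varphi(y_0)-\frac{2\lambda(y_0)}{s_0}-Cd\lambda(n)-o(1).$$
This is positive when $s_0$ is large and $c$ is small. ∎

**Claim 3.** *If the constant $C$ in the theorem is large enough, then with probability $1-o(1)$ there are at least $2^n$ good cycles.*

*Proof.* Let $D(n,\pi)$ be the random digraph in which each ordered pair is present independently with probability $\pi$. We use the following consequence of Montgomery (2020, Theorem 1.3 and the sentence following it). If $n\pi-\log n\to\infty$, then with probability $1-o(1)$, $D(n,\pi)$ contains a directed Hamilton cycle after any deletion that removes at most a quarter of the incoming arcs and a quarter of the outgoing arcs at each vertex.

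Put $\pi=\Phi(-M)p$ and let $D_1\sim D(n,\pi)$. For each ordered pair, $\pi(1-\pi)\le p_{ij}\Phi(u_{ij})$. We can therefore couple $D_1$ with the data so that every arc of $D_1$ whose reverse is absent from $D_1$ is an observed win.

Form $D_2$ by retaining each arc of $D_1$ independently with probability $\zeta=2\log n/(n\pi)$. For large $C$, we have $\zeta\le1/4$. Then $D_2\sim D(n,2\log n/n)$. By a binomial tail bound, all its in-degrees and out-degrees are at least $12$ with probability $1-o(1)$.

Delete from $D_2$ every arc whose reverse lies in $D_1$, and every arc along an edge of $E_0$. By (14), $n^3\pi^4\to0$, so with probability $1-o(1)$ no vertex lies on two $2$-cycles of $D_1$. Two distinct undirected cycles of length at most $s_0+1$ with a common vertex would span a set $U$ of bounded size with $e(U)\ge|U|+1$. This is excluded by (4) and (14), so each vertex meets at most two edges of $E_0$. Thus at most three incoming and three outgoing arcs are deleted at each vertex. By Montgomery's theorem, $D_2$ contains a good cycle with probability $1-o(1)$.

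Let $\Gamma$ be the number of good cycles. Conditionally on the data and $D_1$, each good cycle lies in $D_2$ with probability at most $\zeta^n\le4^{-n}$. Therefore
$$1-o(1)\le\mathbb P(\Gamma\ge2^n)+2^n4^{-n},$$
which proves the claim. ∎

To finish, fix $i\in[n]$ and start each good cycle at $i$. Distinct cycles give distinct orderings. By Claim 2, each ordering is the ranking of a local maximizer that places $i$ first. Such a maximizer has range greater than $(n-1)y_0\ge2(n-1)$, so
$$\|v-u\|_\infty\ge n-1-M/2\ge n/2.$$
This proves the second statement of Theorem 3. ∎
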